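\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{Subsampling and Chaos for Layer Points of Poisson Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
Let $Y$ be a Poisson sample, and obtain $X$ by deleting each point independently with a fixed probability, however small. We ask what $X$ reveals about the layer points of the clustering $\pi_0L_{-,k}(Y)$. Take a bounded statistic of boundedly many events of the form ``two marked sets have merged by scale $s$''. We prove that its best prediction from $X$ is, up to a small $L^2$ error, a constant plus a sum over exceptional configurations of bounded size, of which $X$ contains a bounded number on average. For single linkage ($k=0$) this holds in every separable metric space, with bounds independent of the space, the distribution, the sample size and the scales. For bounded $k>0$ it holds under a regularity condition on the intensity at the scales in question.

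Under the same conditions, a merge event is asymptotically independent of $X$ exactly when $Y$ is unlikely to contain a bounded set of points that appreciably raises its probability. For a continuous positive density on a flat torus of any dimension $d\geq2$, and any fixed $k$, we deduce that the parameters of the layer points joining finitely many fixed, disjoint, smooth regions are asymptotically independent of $X$, in the sense of distribution functions.

\section{Introduction}

A hierarchical clustering describes how groups of data points appear and combine as a scale increases. Its layer points, introduced by Jardine \cite{Ja}, are the pairs $(s,S)$ for which the cluster $S$ first occurs at scale $s$. We consider the clusterings $L_kY=\pi_0L_{-,k}(Y)$ given by the Lesnick, or degree-Rips, complexes \cite{LW}. The case $k=0$ is single linkage, and the general case is the hierarchy underlying HDBSCAN \cite{CMS}.

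A common test of a clustering is to repeat it on a subsample $X\subseteq Y$; see \cite{BLP,RSNW} for analyses of such tests. Adamyk \cite{Ad} proved that the poset of layer points of $L_0X$ is a retract of that of $L_kY$, provided that a Hausdorff-type error is smaller than the gaps between the distinct distances in $X$. For a large random sample these gaps are usually far too small. Interleaving theorems \cite{Ad,BL,RS} still compare the two clusterings up to a shift, but they do not decide, for instance, which of two nearly simultaneous merges comes first. Our question is how much of this finer information can be recovered from $X$ by any method.

If $X$ retains $99\%$ of the points, one might expect to recover almost all of it. This is what happens for a sample mean, whose fluctuation is a sum of many small contributions, nearly all visible in $X$. We show that, under the hypotheses below, merges cannot be predicted by accumulating small contributions.

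Let $Y$ be a Poisson process of finite intensity $\lambda$ on a separable metric space, and let $X$ retain each point with probability $1-\epsilon$. Let $F$ be a bounded function of boundedly many events, each stating that a cluster at a given scale meets two given sets. Our main result, Theorem~\ref{thm:main}, gives an approximation
\[
\EE[F\mid X]\approx c_0+\sum_{j=1}^{C}\ \sum_{x_1,\dots,x_j\in X\text{ distinct}}c_j(x_1,\dots,x_j)
\]
in $L^2$, where $|c_j|\leq C$ and each inner sum has at most $C$ nonzero terms on average. For $k=0$, the constant $C$ depends only on $\epsilon$, the accuracy, the bound on $F$ and the number of events. For $k>0$ we also require that $k$ is bounded and that the space is evenly covered by cells whose intensity is bounded above and below (Definition~\ref{defn:adm}). In these settings, the part of $F$ that survives subsampling comes either from the distribution or from a few exceptional data points.

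This leads to an exact criterion. A merge event is asymptotically independent of $X$ if and only if $Y$ is unlikely to contain a \emph{bridge}, meaning a bounded set of points whose insertion appreciably raises the probability of the event (Corollary~\ref{cor:bridge}). We verify that bridges are absent for smooth regions in a flat torus of any dimension $d\geq2$, with any continuous positive density and any fixed $k$. The subsample then carries asymptotically no information about the fluctuations of the merge parameters (Theorem~\ref{thm:torus}). In a symmetric example, no function of $X$ predicts the order of $q$ merges asymptotically better than a blind guess (Corollary~\ref{cor:order}), although the Hausdorff distance from $Y$ to $X$ tends to zero.

The closest earlier results come from percolation, whose relation to single linkage is classical \cite{Pe}. Benjamini, Kalai and Schramm \cite{BKS} introduced noise sensitivity and proved it for planar lattice crossings. Ahlberg, Broman, Griffiths and Morris \cite{ABGM} proved it for rectangle crossings in the planar Boolean model, which corresponds to $d=2$, $k=0$ and constant density. Last, Peccati and Yogeshwaran \cite{LPY} derive it for several Poisson models from the decay of critical one-arm probabilities. Such decay is a difficult, model-specific input; for Bernoulli bond percolation on quasi-transitive graphs it was announced only recently \cite{OAI}. We use no such input. Theorem~\ref{thm:main} also covers spaces in which noise sensitivity fails, and describes how it fails.

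The proof has two parts. In Section~\ref{sec:pivotal} we bound the weighted number of pivotal sites in an arbitrary finite graph. This combines the cluster fluctuation identity of Aizenman, Kesten and Newman \cite{AKN}, in the martingale form used in \cite{Hu}, with entropy bounds for explorations as in \cite{DM}. We apply the identity only to the parts of a cluster that become light after a slight thinning, and control the rest by counting merges of heavy parts. In Section~\ref{sec:sub} we pass to Lesnick clusterings and to every order of the Poisson chaos expansion. The higher orders must be treated, because the first-order criterion of \cite{BKS} is false in the Poisson regime. Our fourth moment estimate is of the kind found in \cite{GLZ,KLLM}, and bridges are analogues of the boosters of Friedgut and Bourgain \cite{Fr}.

The constants obtained are far too large for practical use. We do not know whether the condition on cells can be dropped for bounded $k>0$.

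\section{Layer Points of Random Samples}

\subsection{Merge Events}
Let $Z$ be a separable metric space. Samples are finite multisets in $Z$. Repeated points are treated as distinct, and union is written $+$.

A point of a sample $Y$ is \emph{core} at $(s,k)$ if at least $k$ other points of $Y$ lie within distance $s$ of it. Join two core points if their distance is at most $s$. The components of this graph form the clustering $L_kY(s)=\pi_0L_{s,k}(Y)$. A pair $(s,S)$ with $S\in L_kY(s)$ is a \emph{layer point} if $S\notin L_kY(t)$ for all $t<s$.

For Borel sets $A,B\subseteq Z$, the \emph{merge parameter} $\tau(A,B)$ is the least $s$ for which some $S\in L_kY(s)$ meets both sets, or $\infty$ if there is none. For any such $S$ at that scale, $(\tau(A,B),S)$ is a layer point. We study the events $\tau(A,B)\leq s$, allowing some extra fixed points.

\begin{defn}
Fix $s$, $k$, $A$, $B$ and a finite multiset $P$. The associated \emph{merge event} is the function $f$ with $f(Y)=1$ if a cluster of $L_k(Y+P)(s)$ meets both $A$ and $B$, and $f(Y)=0$ otherwise.
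\end{defn}

Adding points to $Y$ cannot decrease $f$. Now let $\lambda$ be a finite Borel measure on $Z$, and let $M$ be a positive integer.

\begin{defn}\label{defn:adm}
The pair $(s,k)$, and any merge event with these parameters, is \emph{$M$-admissible} for $\lambda$ if one of the following holds:
\begin{enumerate}
\item[i.)] $k=0$, or
\item[ii.)] $k\leq M$, and $Z$ has a partition into Borel cells $Q$ of diameter at most $s$ with $1/M\leq\lambda(Q)\leq M$, such that each cell is within distance $2s$ of at most $M$ cells, itself included.
\end{enumerate}
We write $\FF_M$ for the class of statistics $F=\Phi(f_1,\dots,f_M)$, where the $f_j$ are $M$-admissible merge events and $\Phi:\{0,1\}^M\to[-M,M]$ is arbitrary.
\end{defn}

The events $f_j$ may use different values of $s$ and $k$, so $F$ may involve both parameters of the clustering.

\subsection{Poisson Samples}
From now on, $Y$ is a Poisson process of intensity $\lambda$. Fix $0<\epsilon<1$, and let $X$ retain each point of $Y$ independently with probability $1-\epsilon$. Then $X$ and $Y-X$ are independent Poisson processes. Atoms of $\lambda$ are allowed, so for $k=0$ this includes random subsets of any finite metric space: put $\lambda(\{z\})=-\log(1-p)$ to select $z$ with probability $p$.

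We recall some facts from \cite[Chapters 4, 12 and 18]{LP}. The Mecke formula states that, for bounded or nonnegative measurable $G$,
\[
\EE\sum_{z_1,\dots,z_r\in Y\text{ distinct}}G(z_1,\dots,z_r,Y)=\int\EE\,G(z_1,\dots,z_r,Y+z_1+\dots+z_r)\,d\lambda^r.
\]
For a bounded statistic $F$, put $D_zF(Y)=F(Y+z)-F(Y)$, and define symmetric kernels
\[
F_r(z_1,\dots,z_r)=\EE\,D_{z_1}\cdots D_{z_r}F(Y),\qquad F_0=\EE F(Y).
\]
With norms taken in $L^2(\lambda^r)$,
\begin{equation}\label{eq:fock}
\EE F(Y)^2=\sum_{r\geq0}\frac{\|F_r\|^2}{r!}.
\end{equation}

For a bounded symmetric kernel $u$ on $Z^r$, let $U_r(u)$ be its sum over the ordered $r$-tuples of distinct points of $X$, with $U_0(u)=u$. Its multiple integral is
\begin{equation}\label{eq:integral}
I_r(u)=\sum_{j=0}^r\binom rj(\epsilon-1)^{r-j}\,U_j\Big(\int u\,d\lambda^{r-j}\Big).
\end{equation}
Integrals of different orders are orthogonal, and $\EE I_r(u)^2=r!(1-\epsilon)^r\|u\|^2$. As a statistic of $X$, the prediction $\EE[F(Y)\mid X]$ has the same kernels $F_r$. Its chaos expansion is therefore
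\begin{equation}\label{eq:chaos}
\EE[F\mid X]=\sum_{r\geq0}\frac{I_r(F_r)}{r!},\qquad
\Var\EE[F\mid X]=\sum_{r\geq1}(1-\epsilon)^r\frac{\|F_r\|^2}{r!}.
\end{equation}

\subsection{Pivotal Sites}\label{sec:pivotal}
Consider a finite graph with two kinds of vertices. \emph{Fixed} vertices are always open, and \emph{sites} are open independently with probability $1/2$. Let $a$ and $b$ be fixed vertices, and let $f$ indicate that they are joined by an open path. Call a site \emph{pivotal} if it is closed and opening it changes $f$ from $0$ to $1$.

Give each site a weight $w_z\geq0$, and give fixed vertices weight zero. For a set $D$ of vertices, its \emph{weight} is $w(D)=\sum_{z\in D}w_z$ and its \emph{mass} is $\mu(D)=\sum_{z\in D}w_z^2$. Write $\|w\|^2$ for the total mass and $\mathrm{Piv}$ for the set of pivotal sites.

Let $\sigma_z$ be $1$ if $z$ is open and $-1$ otherwise. Since $\PP(z\in\mathrm{Piv})=\EE[f\sigma_z]$ for each site, Bessel's inequality gives
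\begin{equation}\label{eq:bessel}
\EE\,w(\mathrm{Piv})\leq\|w\|.
\end{equation}
This holds for every increasing event, and is sharp up to a constant for a majority vote. For connection events it improves when the weights are small.

\begin{prop}\label{prop:pivotal}
Let $\phi(\eta)$ be the supremum of $\EE\,w(\mathrm{Piv})$ over all such graphs and all weights with $\|w\|\leq1$ and $\max w_z\leq\eta$. Then $\phi(\eta)\to0$ as $\eta\to0$.
\end{prop}

\begin{proof}
Fix $K\geq2$, and put $N=\lceil\exp(129K^3)\rceil$. We will show that $\phi(\eta)\leq22/\sqrt K$ whenever
\begin{equation}\label{eq:eta}
8K^{3/2}\eta\leq K^{-2N}.
\end{equation}
By adding isolated sites, we may assume $\|w\|=1$. Give the sites independent uniform labels in $[0,1]$. For $0\leq t\leq1/(4\eta)$, let $O_t$ consist of the fixed vertices and the sites $z$ with label at most $\frac12-tw_z$. We take $O_0$ as the set of open vertices, and write $C_a$ and $C_b$ for its components containing $a$ and $b$.

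\smallskip
\emph{Step 1: a scale carrying little mass.}
Independently choose a site $z$ with probability $w_z^2$. Let $\xi_t$ be the mass of its component in $O_t\cup\{z\}$, so that $\xi_t\leq\xi_0$. Given $x\geq\eta^2$, explore this component one vertex at a time, stopping when it is exhausted or the mass found exceeds $x$. The mass found is at most $2x$. Each queried site lies in $O_t$ with probability at least $1/4$, so the expected mass of the queried sites is at most $8x$.

The relative entropy of a coin of bias $\frac12-tw$ with respect to a fair coin is at most $4t^2w^2$. By the chain rule, the relative entropy of the exploration in $O_t$ with respect to that in $O_0$ is at most $32t^2x$. Pinsker's inequality and the data processing inequality now give, for every interval $J\subseteq[0,x]$,
\begin{equation}\label{eq:entropy}
\PP(\xi_t\leq x<\xi_0)\leq4t\sqrt x,\qquad
\PP(\xi_t\in J)\log\frac1{\PP(\xi_0\in J)}\leq32t^2x+\log2.
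\end{equation}

The intervals $J=(m/K^3,Km]$ with $m=K^{-4j}$, $1\leq j\leq N$, are disjoint. Choose $m$ among these values so that $\PP(\xi_0\in J)\leq1/N$, and put $T=\sqrt{K/m}$. By \eqref{eq:eta}, we have $\eta^2\leq m/K^3$ and $2T\eta\leq1/(4K)$. For every $t\in[T,2T]$, \eqref{eq:entropy} yields
\begin{equation}\label{eq:scale}
\PP(\xi_t\leq m/K^3<\xi_0)\leq8/K,\qquad\PP(\xi_t\in J)\leq1/K.
\end{equation}

\smallskip
\emph{Step 2: sites between heavy components.}
Call a component of $O_t$ \emph{heavy} if its mass exceeds $m$. Let $H_t$ be the set of sites outside $O_t$ that are adjacent to two distinct heavy components.

As $t$ decreases from $2T$ to $T$, sites enter $O_t$ one at a time. The sum of $(\mu(D)-m)_+$ over the components $D$ lies in $[0,1]$ and never decreases. It increases by at least $m$ when an entering site joins two heavy components, so this happens at most $1/m$ times. The entry time of $z$ has density $w_z$ on $[T,2T]$ and is independent of the other labels. The expected number of such entries is therefore at least $\int_T^{2T}\EE\,w(H_t)\,dt$. Hence we can fix $t\in[T,2T]$ with
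\[
\EE\,w(H_t)\leq\frac1{mT}.
\]

Call the components of $O_t$ \emph{pieces}, and call the sites of $O_0\setminus O_t$ \emph{sprinkled}. Given $O_t$, the remaining sites are sprinkled independently, with probabilities $p_z\in[tw_z,2tw_z]$. The conditional covariance of $f$ with the indicator that $z$ is sprinkled is $p_z\PP(z\in\mathrm{Piv}\mid O_t)$. Summing over $H_t$ and using Cauchy--Schwarz,
\[
t\,\EE[w(\mathrm{Piv}\cap H_t)\mid O_t]\leq\frac12\Big(\sum_{z\in H_t}p_z\Big)^{1/2}\leq\sqrt{t\,w(H_t)}.
\]
Consequently,
\begin{equation}\label{eq:late}
\EE\,w(\mathrm{Piv}\cap H_t)\leq(mT^2)^{-1/2}=K^{-1/2}.
\end{equation}

\smallskip
\emph{Step 3: early queries.}
Explore $C_a$, starting with $a$ queried and discovered. A query reveals whether a vertex is in $O_t$, sprinkled or closed, and open vertices become discovered. If a discovered vertex of $O_t$ has an unqueried neighbour, query such a neighbour. Otherwise, query an unqueried neighbour of a discovered sprinkled site, and stop if there is none. Break ties using a fixed order.

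This rule finishes each piece before starting another. Call a query \emph{late} if it is of the first kind and the discovered part of the current piece already has mass greater than $m$. All other queries are \emph{early}. Whether a query is early is known before it is answered. Let $E$ be the set of sites queried early.

A piece $D\subseteq C_a$ contributes at most $\min\{\mu(D),2m\}$ to $\mu(E\cap O_0)$. We bound the expected contributions to this mass as follows.
\begin{itemize}
\item Sprinkled sites contribute at most $\sum_z tw_z^3\leq1/K$.
\item There are at most $1/(Km)$ pieces of mass greater than $Km$. They contribute at most $2/K$.
\item Pieces with mass in $J$ contribute at most $\PP(\xi_t\in J)\leq1/K$.
\item Pieces of mass at most $m/K^3$ contribute at most $1/K$ on the event $\mu(C_a)\leq m/K^3$. Off this event they contribute at most $\PP(\xi_t\leq m/K^3<\xi_0)\leq8/K$.
\end{itemize}
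Each queried site is open with conditional probability $1/2$, so
\[
\EE\,\mu(E)=2\,\EE\,\mu(E\cap O_0)\leq26/K.
\]

\smallskip
\emph{Step 4: two martingales.}
Let $R$ be the set of sites in or adjacent to $C_b$, and put
\[
W_1=\sum_{z\in E}w_z\sigma_z,\qquad W_2=\sum_{z\in E\setminus R}w_z\sigma_z.
\]
The first sum is the final value of a martingale along the exploration, so $\EE W_1^2=\EE\mu(E)$. For the second, explore $C_b$ first. This reveals the states of exactly the sites in $R$, and leaves the others independent with their original laws. Then run the exploration of Step 3 with its rule unchanged. Its queries outside $R$ are fresh, so $\EE W_2^2=\EE\mu(E\setminus R)\leq\EE\mu(E)$.

If $f=1$, no site is pivotal. If $f=0$, every site of $E\cap R$ is closed, since an open one would lie in both $C_a$ and $C_b$. In that case $W_2-W_1=w(E\cap R)\geq w(\mathrm{Piv}\cap E)$. Thus
\[
\EE\,w(\mathrm{Piv}\cap E)\leq\EE|W_1|+\EE|W_2|\leq2\sqrt{26/K}.
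\]
The same bound holds with $a$ and $b$ exchanged.

A pivotal site is queried both from $a$ and from $b$. If both queries are late, it is adjacent to a heavy piece in $C_a$ and another in $C_b$, so it lies in $H_t$. Together with \eqref{eq:late}, this gives $\EE\,w(\mathrm{Piv})\leq(4\sqrt{26}+1)/\sqrt K\leq22/\sqrt K$.
\end{proof}

For arbitrary weights $v_z\geq0$ and any $\eta>0$, we can rescale the weights that are at most $\eta$ and apply \eqref{eq:bessel} to the others. This gives
\begin{equation}\label{eq:general}
\EE\,v(\mathrm{Piv})\leq\phi(\eta)(1+\|v\|)+\|v\one_{v>\eta}\|.
\end{equation}

\section{Subsampling for Lesnick Clusterings}\label{sec:sub}

\subsection{The Influence of One Point}
When $k>0$, a new point may turn several others into core points without joining them to each other. It therefore does not behave like a site. We compare it with a clump of more than $k$ points, which does.

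\begin{lem}\label{lem:one}
Let $\psi_M(\eta)$ be the supremum of $\int w(z)\,\EE D_zf(Y)\,\lambda(dz)$ over all $Z$ and $\lambda$, all $M$-admissible merge events $f$, and all measurable $w:Z\to[0,\eta]$ with $\int w^2\,d\lambda\leq1$. Then $\psi_M(\eta)\to0$ as $\eta\to0$.
\end{lem}

\begin{proof}
Suppose $k=0$. As in \cite{ABGM}, we obtain $Y$ by thinning. Take a Poisson process $Y'$ of intensity $2\lambda$, open each point with probability $1/2$, and let $Y$ be the open points. Given $Y'$, the event $f$ is a connection event as in Section~\ref{sec:pivotal}. The points of $P$ are fixed, points at distance at most $s$ are adjacent, and $a$ and $b$ are adjacent to the points in $A$ and $B$, respectively. The closed points form a Poisson process of intensity $\lambda$ independent of $Y$. So the integral equals $\EE\,w(\mathrm{Piv})$, which is at most $(1+\sqrt2)\phi(\eta)$ by \eqref{eq:general}.

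Now suppose $k>0$. Below, $C$ denotes constants depending only on $M$. Colour the cells with $M$ colours so that distinct cells of one colour are more than $2s$ apart. It suffices to bound the integral over the cells $Q_i$ of one colour.

Let $Y_i=Y\cap Q_i$ and $Y^i=Y-Y_i$. For $z,z_1,\dots,z_k\in Q_i$, monotonicity gives
\[
D_zf(Y)\leq f(Y+z+z_1+\dots+z_k)-f(Y^i).
\]
Averaging over $z_1,\dots,z_k$ and applying the Mecke formula, we obtain
\begin{equation}\label{eq:clump}
\int_{Q_i}w(z)\,\EE D_zf\,\lambda(dz)\leq M^k\,\EE\big[v(Y_i)\big(f(Y)-f(Y^i)\big)\big],
\end{equation}
where
\[
v(S)=(|S|-1)(|S|-2)\cdots(|S|-k)\sum_{z\in S}w(z).
\]
Note that $v(S)=0$ unless $|S|>k$.

There is $\alpha=\alpha(M)>0$ such that $\PP(|Y_i|=0)\geq\alpha$ and $\PP(|Y_i|>k)\geq\alpha$. We may therefore generate the $Y_i$ independently in the following way. Draw a clump $K_i$ from the law of $Y_i$ conditioned on $|Y_i|>k$. With probability $2\alpha$, declare $i$ to be a site and toss a fair coin, setting $Y_i=K_i$ if the site is open and $Y_i=\emptyset$ if it is closed. With the remaining probability, draw $Y_i$ from the residual law.

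Condition on everything except the coins, and let $P'$ consist of $P$ and the points of $Y$ outside the cells of sites. For a site $i$, let $K_i^+$ consist of $K_i$ and those points of $P'$ that are core in $P'+K_i$ but not in $P'$. No point is within distance $s$ of two clumps. Hence the core points of $Y+P$ are those of $P'$, together with the sets $K_i^+$ for open $i$. Each $K_i^+$ is connected, since the points of $K_i$ are core and mutually adjacent, and each of its other points has a neighbour in $K_i$.

It follows that $f$ is a connection event. The fixed vertices are $a$, $b$ and the core points of $P'$. The sites are the sets $K_i^+$, each contracted to one vertex. Give site $i$ the weight $v_i=v(K_i)$. Since $i$ is a closed site with probability $\alpha$, independently of $K_i$ and $Y^i$, the sum of the right sides of \eqref{eq:clump} is at most $M^k\alpha^{-1}\,\EE\sum_{i\in\mathrm{Piv}}v_i$.

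It remains to estimate the weights. We have
\[
v_i\leq|K_i|^{k+1}\eta,\qquad v_i^2\leq|K_i|^{2k+1}\sum_{z\in K_i}w(z)^2.
\]
The first inequality gives $\one_{v_i>\sqrt\eta}\leq\sqrt\eta\,|K_i|^{k+1}$. Given their number, the points of $K_i$ are independent with law $\lambda|_{Q_i}/\lambda(Q_i)$, and $\EE|K_i|^{3k+3}\leq C$. Therefore
\[
\EE\sum_iv_i^2\leq C,\qquad\EE\sum_iv_i^2\one_{v_i>\sqrt\eta}\leq C\sqrt\eta.
\]
By \eqref{eq:general}, the integral is at most $C\big(\phi(\sqrt\eta)+\eta^{1/4}\big)$.
\end{proof}

\subsection{Predictions from a Subsample}
We can now state the main result.

\begin{theorem}\label{thm:main}
For every positive integer $M$ and all $\epsilon,\delta\in(0,1)$, there is an integer $C$ with the following property. Let $\lambda$ be a finite Borel measure on a separable metric space $Z$, let $Y$ be a Poisson process of intensity $\lambda$, and let $X$ retain each point independently with probability $1-\epsilon$. For every $F\in\FF_M$ there are symmetric kernels $c_j:Z^j\to[-C,C]$, $0\leq j\leq C$, such that $\lambda^j(c_j\neq0)\leq C$ and
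\[
\Big\|\,\EE[F(Y)\mid X]-\sum_{j=0}^CU_j(c_j)\Big\|_{L^2}\leq\delta.
\]
\end{theorem}

The kernels are deterministic. By the Mecke formula, the bound on their supports implies that each $U_j(c_j)$ has at most $C$ nonzero terms on average. To prove the theorem, we show that the small values of each $F_r$ are negligible in total.

\begin{lem}\label{lem:many}
For $r\geq1$, let $\beta_{r,M}(\eta)$ be the supremum of $\int F_r^2\one_{|F_r|\leq\eta}\,d\lambda^r$ over all $Z$, $\lambda$ and $F\in\FF_M$. Then $\beta_{r,M}(\eta)\to0$ as $\eta\to0$.
\end{lem}

\begin{proof}
We use induction on $r$, for all $M$ at once. Put
\[
u=F_r\one_{|F_r|\leq\eta},\qquad\beta=\eta^2+\sum_{1\leq j<r}\beta_{j,2^rM}(\eta).
\]
By induction, $\beta\to0$ as $\eta\to0$. For fixed $z_1,\dots,z_j$, the statistic $D_{z_1}\cdots D_{z_j}F$ lies in $\FF_{2^rM}$, because the inserted points can be absorbed into $P$. Its kernel of order $r-j$ is $F_r(z_1,\dots,z_j,\cdot)$. Hence
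\begin{equation}\label{eq:sections}
\int u(z_1,\dots,z_j,\cdot)^2\,d\lambda^{r-j}\leq\beta\qquad\text{for all }1\leq j\leq r\text{ and }z_1,\dots,z_j\in Z.
\end{equation}

Write $Y=Y_1+\dots+Y_r$ as a sum of independent Poisson processes of intensity $\nu=\lambda/r$. Regard each as a counting measure, and put $\hat Y_j=Y_j-\nu$. Define
\begin{align*}
g(z)&=\int u(z,z_2,\dots,z_r)\,\hat Y_2(dz_2)\cdots\hat Y_r(dz_r),\\
\Delta(z)&=\EE[D_zF(Y)\mid Y_2,\dots,Y_r],
\end{align*}
with $g=u$ if $r=1$. Applying the Mecke formula to $Y_2,\dots,Y_r$ in turn gives
\begin{equation}\label{eq:pairing}
\EE\int g\Delta\,d\nu=\int uF_r\,d\nu^r=\int u^2\,d\nu^r.
\end{equation}
By \eqref{eq:fock}, $\EE\int g^2\,d\nu=\int u^2\,d\nu^r\leq M^2$. Applying \eqref{eq:fock} to $Y_1$ alone gives $\int\Delta^2\,d\nu\leq M^2$.

Next we show that $g$ is mostly small. For a bounded function $G$ with values in a separable Hilbert space, the formula for the fourth moment in terms of cumulants gives
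\[
\EE\Big\|\int G\,d\hat Y_j\Big\|^4\leq3\Big(\int\|G\|^2\,d\nu\Big)^2+\int\|G\|^4\,d\nu.
\]
Apply this to the variables $z_r,\dots,z_2$ in turn. In the first term on the right, the variable just treated is absorbed into the Hilbert space. In the second, it is held fixed and integrated at the end. The result is
\[
\EE\int g^4\,d\nu\leq3^{r-1}\sum_{S}\int\Big(\int u^2\,d\nu^{S^c}\Big)^2d\nu^S,
\]
where $S$ runs over the subsets of $\{1,\dots,r\}$ containing $1$, and $d\nu^S$ denotes integration in the variables indexed by $S$. By \eqref{eq:sections}, each inner integral is at most $\beta$. Thus $\EE\int g^4\,d\nu\leq6^rM^2\beta$.

Split \eqref{eq:pairing} at $|g|=\gamma:=\beta^{1/4}$. By Cauchy--Schwarz,
\[
\EE\int_{|g|>\gamma}|g\Delta|\,d\nu\leq\frac M\gamma\Big(\EE\int g^4\,d\nu\Big)^{1/2}\leq6^{r/2}M^2\gamma.
\]
For the other part, condition on $Y_2,\dots,Y_r$. This fixes $g$, and makes each $f_j$ a merge event of $Y_1$ that is $rM$-admissible for $\nu$. Also, $|D_zF|\leq2M\sum_jD_zf_j$. Apply Lemma~\ref{lem:one} to $|g|\one_{|g|\leq\gamma}$, divided by $1+\|g\|_{L^2(\nu)}$. Taking expectations,
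\[
\EE\int_{|g|\leq\gamma}|g\Delta|\,d\nu\leq2M^2(1+M)\,\psi_{rM}(\gamma).
\]
Both bounds tend to zero uniformly as $\eta\to0$, and $\int u^2\,d\lambda^r=r^r\int u^2\,d\nu^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All constants in this proof depend only on $M$, $\epsilon$ and $\delta$. Call a symmetric kernel $c$ \emph{tame} if the integral of $|c|$ over any subset of its variables is bounded by a constant, uniformly in the other variables. The empty and full subsets are included. Partial integrals of tame kernels are tame.

By \eqref{eq:fock}, the terms of order greater than $R$ in the expansion \eqref{eq:chaos} have squared norm at most $(1-\epsilon)^RM^2$. Choose $R$ large, and then use Lemma~\ref{lem:many} to choose $\eta$ so that
\[
F_0+\sum_{r=1}^R\frac1{r!}I_r\big(F_r\one_{|F_r|>\eta}\big)
\]
is within $\delta/2$ of $\EE[F\mid X]$. Applying \eqref{eq:fock} to $D_{z_1}\cdots D_{z_j}F$ gives
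\begin{equation}\label{eq:tame}
\int F_r(z_1,\dots,z_j,\cdot)^2\,d\lambda^{r-j}\leq r!\,4^rM^2\qquad(0\leq j\leq r).
\end{equation}
Since $|F_r|\one_{|F_r|>\eta}\leq F_r^2/\eta$, the truncated kernels are tame. By \eqref{eq:integral}, our approximation has the form $\sum_{j\leq R}U_j(c_j)$ with every $c_j$ tame.

We reduce the supports in the order $j=R,R-1,\dots,1$. At stage $j$, let $C'$ bound $\int|c_j|\,d\lambda^j$, put $u=c_j\one_{|c_j|\leq\gamma}$, and subtract $I_j(u)$. We have $\EE I_j(u)^2\leq j!\,\gamma C'$, so a small constant $\gamma$ makes the error at most $\delta/(2R)$. By \eqref{eq:integral}, the subtraction leaves the higher kernels unchanged and keeps the lower ones tame. It replaces $c_j$ by $c_j\one_{|c_j|>\gamma}$, whose support has measure at most $C'/\gamma$. After $R$ stages, all the kernels have the required form.
\end{proof}

\section{Special Cases of Subsampling}

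\subsection{Bridges}
Given a merge event $f$ and a finite multiset $S$, put
\[
\operatorname{gain}(S)=\EE f(Y+S)-\EE f(Y).
\]
Call $S$ an \emph{$(r,\eta)$-bridge} if $|S|\leq r$ and $\operatorname{gain}(S)\geq\eta$. This is a deterministic property of $S$.

\begin{cor}\label{cor:bridge}
Fix $M$ and $\epsilon$, and let $f_n$ be $M$-admissible merge events on arbitrary spaces $(Z_n,\lambda_n)$ as above. Then $\Var\EE[f_n\mid X_n]\to0$ if and only if, for all $r$ and $\eta>0$, the probability that $Y_n$ contains an $(r,\eta)$-bridge tends to zero.
\end{cor}

\begin{proof}
Write $F=f_n$. By \eqref{eq:fock} and \eqref{eq:chaos}, the variance tends to zero exactly when $\|F_r\|\to0$ for every $r\geq1$. For nonempty $S$,
\[
\operatorname{gain}(S)=\sum_{\emptyset\neq S'\subseteq S}F_{|S'|}(S'),\qquad
F_{|S|}(S)=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}\operatorname{gain}(S').
\]
By the first identity, an $(r,\eta)$-bridge contains a tuple on which $|F_j|\geq2^{-r}\eta$, for some $1\leq j\leq r$. The expected number of such tuples in $Y_n$ is at most $4^r\eta^{-2}\sum_{j=1}^r\|F_j\|^2$. This proves necessity.

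Conversely, fix $r$ and $\eta$, and let $T=\{|F_r|>\eta\}$. By the second identity and monotonicity, every tuple in $T$ is an $(r,2^{-r}\eta)$-bridge. Let $V$ count the ordered tuples of distinct points of $Y_n$ that lie in $T$. The Mecke formula gives $\EE V=\lambda_n^r(T)$ and
\[
\EE V^2=\sum_{j=0}^rj!\binom rj^2\int\Big(\int\one_T\,d\lambda_n^{r-j}\Big)^2d\lambda_n^j\leq C\,\EE V.
\]
Here we used $\one_T\leq F_r^2/\eta^2$ and \eqref{eq:tame}, and $C$ does not depend on $n$. By Cauchy--Schwarz, $\lambda_n^r(T)\leq C\,\PP(V>0)\to0$. Since $|F_r|\leq2^r$, it follows that $\limsup_n\|F_r\|^2\leq\beta_{r,M}(\eta)$. Now let $\eta\to0$.
\end{proof}

\begin{note}
Bridges do occur. On the real line, take $\lambda=n\delta_0+\delta_1+n\delta_2$, $s=1$, $k=0$, $A=\{0\}$ and $B=\{2\}$. The point $1$ is a bridge, and the nonconstant terms in Theorem~\ref{thm:main} are needed.

Some restriction on $k$ is also needed. Let $Z$ consist of two points $A$ and $B$ at distance $s$, each of intensity $k/2$, and let $k\to\infty$. Up to an event of vanishing probability, the merge event is $|Y|>k$. Any $r$ points have gain $O(r/\sqrt k)$, but the central limit theorem shows that $\Var\EE[f\mid X]$ has a positive limit.
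\end{note}

\subsection{Cardinalities of Clusters}
The main theorem also applies to the size of the largest cluster, which involves no marked sets.

\begin{cor}
Let $n=\lambda(Z)>0$ and let $(s,k)$ be $M$-admissible. Let $\ell(Y)$ be the size of the largest cluster of $L_kY(s)$, or zero if there is none. The conclusion of Theorem~\ref{thm:main} holds for $F=\min\{1,\ell/n\}$, with $C$ depending only on $M$, $\epsilon$ and $\delta$.
\end{cor}

\begin{proof}
Let $P$ consist of $q$ independent points with law $\lambda/n$. The laws of $Y$ and $Y+P$ differ by at most $q/\sqrt n$ in total variation. Since $F$ is increasing, $\EE|F(Y+P)-F(Y)|\leq q/\sqrt n$.

Let $F^P(Y)$ be the largest fraction of $P$ lying in one cluster of $L_k(Y+P)(s)$. Given $Y+P$, the points of $P$ are a uniform sample without replacement. The variances of the fractions falling in the various clusters sum to at most $1/q$. Therefore
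\[
\EE|F^P(Y)-F(Y+P)|\leq q^{-1/2}+n^{-1/2}+q/n.
\]
Choose $q$, and then $n_0$, large in terms of $\delta$. For $n\geq n_0$, some fixed $P$ satisfies $\|F-F^P\|_{L^2}\leq\delta/2$. The statistic $F^P$ is a function of the $q^2$ merge events between points of $P$, so Theorem~\ref{thm:main} applies to it. For $n<n_0$, truncating \eqref{eq:chaos} suffices, because $|F_r|\leq2^r$ and the total intensity is bounded.
\end{proof}

\subsection{Samples from a Density}
Let $Z=\RR^d/\mathbb Z^d$. By a \emph{region} we mean a nonempty compact $d$-dimensional submanifold with $C^1$ boundary.

\begin{theorem}\label{thm:torus}
Fix $d\geq2$, $k\geq0$, $\epsilon\in(0,1)$, a continuous, strictly positive density $\rho$ on $Z$, and disjoint regions $A_1,\dots,A_q$. Let $Y_n$ be a Poisson process of intensity $n\rho$, with subsample $X_n$, and let $\vec\tau_n=(\tau(A_i,A_j))_{i<j}$ be the merge parameters of $L_kY_n$. Then
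\[
\EE\sup_{\vec s}\big|\PP(\vec\tau_n\leq\vec s\mid X_n)-\PP(\vec\tau_n\leq\vec s)\big|\longrightarrow0.
\]
\end{theorem}

The supremum is unchanged by increasing reparametrizations of the coordinates, so the statement applies at the scale of the fluctuations, whatever that scale is. We first record a standard uniqueness property.

\begin{lem}\label{lem:unique}
Let $\Pi$ be a homogeneous Poisson process on $\RR^d$. Almost surely, $L_k\Pi(1)$ has at most one infinite cluster, and such a cluster meets any prescribed half-space.
\end{lem}

\begin{proof}
The argument of Burton and Keane \cite{BK} applies. To \emph{fill} a cube, divide it into subcubes of diameter at most $1/2$ and add $k+1$ uniform points to each. The resulting law is absolutely continuous with respect to that of $\Pi$. Filling creates finitely many new core points, destroys no edges, and joins all clusters that meet the cube.

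By ergodicity, the number of infinite clusters is almost surely constant. If it were finite and at least two, filling a large cube would lower it with positive probability. If it were infinite, filling a large cube that meets three of them would create a trifurcation with positive probability. This is excluded by the count in \cite{BK}: a box of side $t$ would contain order $t^d$ disjoint trifurcations on average, but their number is bounded by the number of points near its boundary, whose mean has order $t^{d-1}$.

The probability that an infinite cluster exists but misses a ball of radius $t$ does not depend on the centre, and tends to zero as $t\to\infty$. A half-space contains balls of every radius.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Let $A$ and $B$ be two of the regions. There are constants $0<c<c'$ such that $c\leq n\,\tau(A,B)^d\leq c'$ with probability tending to one. Indeed, if $ns^d$ is a small constant, the expected number of chains of distinct points with $\ell$ steps of length at most $s$ is at most $n2^{-\ell}$, whereas a chain from $A$ to $B$ needs order $n^{1/d}$ steps. If $ns^d$ is a large constant, tile $Z$ by cubes of diameter between $s/4$ and $s/2$. Each contains more than $k$ points with probability close to one, independently, and the usual Peierls argument gives a path of such cubes from $A$ to $B$ with probability tending to one.

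So consider scales with $c\leq ns_n^d\leq c'$. A tiling by cubes of diameter between $s_n/2$ and $s_n$ shows that $f_n=\one\{\tau(A,B)\leq s_n\}$ is $M$-admissible for large $n$, with $M$ independent of $n$. We claim that, for every $r$,
\begin{equation}\label{eq:nobridge}
\sup_{|S|\leq r}\operatorname{gain}(S)\longrightarrow0.
\end{equation}

Suppose instead that, along a subsequence, $|S_n|=r$ and $\operatorname{gain}(S_n)\geq\eta$. Pass to a further subsequence on which each distance between points of $S_n$, divided by $s_n$, is either bounded or tends to infinity. This divides $S_n$ into groups. Inserting the groups one at a time, we find a group $G_n$ and a union $P_n$ of other groups such that
\begin{equation}\label{eq:group}
\PP\big(f_n(Y_n+P_n+G_n)>f_n(Y_n+P_n)\big)\geq\eta/r.
\end{equation}

Put the origin at a point of $G_n$, rescale so that $s_n=1$, and write $\mathbb B_R$ for the ball of radius $R$ about the origin. Then $G_n\subseteq\mathbb B_{R_0}$ for a fixed $R_0$, and $P_n$ escapes to infinity. By continuity of $\rho$, we may assume that $Y_n$ converges in total variation on bounded sets to a homogeneous Poisson process $\Pi$. We may also assume that one region, say $B$, escapes to infinity. Since $\partial A$ is $C^1$, after passing to a subsequence either $A$ escapes as well, or there is a half-space $H$ each of whose bounded subsets eventually lies in $A$.

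On the event in \eqref{eq:group}, there is a path of core points from $A$ to $B$ that uses a new core point, and all new core points lie in $\mathbb B_{R_0+1}$. Its final segment joins $\mathbb B_{R_0+2}$ to $B$ through core points of $Y_n+P_n$, in a cluster that does not meet $A$. If $A$ escapes, its initial segment joins $A$ to $\mathbb B_{R_0+2}$ in a different cluster.

Fix a large $R$, and restrict the graph of core points of $Y_n+P_n$ to $\mathbb B_R$. Call a component \emph{crossing} if it meets both $\mathbb B_{R_0+2}$ and the complement of $\mathbb B_{R-1}$. For large $n$, we have found two crossing components if $A$ escapes, and a crossing component avoiding $H$ otherwise. These events depend only on $Y_n\cap\mathbb B_{R+1}$. Hence the corresponding event for $\Pi$ has probability at least $\eta/r$ for every large $R$.

With positive probability, it therefore occurs for infinitely many integers $R$. Since $\Pi\cap\mathbb B_{R_0+2}$ is finite, $L_k\Pi(1)$ then has two infinite clusters, or one that avoids $H$. This contradicts Lemma~\ref{lem:unique} and proves \eqref{eq:nobridge}.

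Now take any sequence $\vec s_n$, and let $F=\one\{\vec\tau_n\leq\vec s_n\}$. Conditions at scales outside the range above can be replaced by constants, with an error tending to zero. So we may assume that $F$ is a product of merge events satisfying \eqref{eq:nobridge}, and then $\sup|F_r|\to0$ for every $r\geq1$. By Lemma~\ref{lem:many}, $\|F_r\|\to0$, and \eqref{eq:chaos} gives $\Var\EE[F\mid X_n]\to0$. This proves the theorem with the supremum outside the expectation.

Finally, each coordinate of $\vec\tau_n$ is finite with probability tending to one, and has no finite atoms, since its finite values are distances between sample points. For fixed $N$ and large $n$, divide its range into $N$ intervals of equal probability. By monotonicity, the supremum over all $\vec s$ exceeds the maximum over the resulting grid by at most $q^2/N$. Let $n\to\infty$, and then $N\to\infty$.
\end{proof}

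In particular, the order of the merges can be lost completely.

\begin{cor}\label{cor:order}
In the setting of Theorem~\ref{thm:torus}, let $\rho$ be constant. Take $q$ open balls of the same radius, less than $1/2$, with disjoint closures. Let $A_0$ be the complement of their union, and let $A_1,\dots,A_q$ be the concentric closed balls of half the radius. Any guess, based on $X_n$, for the order of $\tau(A_0,A_1),\dots,\tau(A_0,A_q)$ in $L_kY_n$ is correct with probability tending to $1/q!$.
\end{cor}

\begin{proof}
For $s$ below a fixed small $s_0$, the event $\tau(A_0,A_i)\leq s$ depends only on the points within $2s$ of the $i$th ball. The variables $\min\{\tau(A_0,A_i),s_0\}$ are therefore independent and identically distributed, and they equal $s_0$ with probability tending to zero. Divide their common range into $N$ intervals of equal probability. By Theorem~\ref{thm:torus}, the conditional probability given $X_n$ of each of the $N^q$ boxes tends to $N^{-q}$ in $L^1$. All but a fraction $q^2/N$ of the boxes determine the order, and each order is determined by equally many. Letting $N\to\infty$, the conditional probability of each order tends to $1/q!$.
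\end{proof}

This applies to the guess read from the layer points of $L_{k'}X_n$, for any $k'$. In this example, both the Hausdorff distance from $Y_n$ to $X_n$ and the density radius $N_k(X_n,Y_n)$ of \cite{Ad} tend to zero in probability. Without a gap condition, their smallness does not make the two clusterings agree on the order of these merges.

\end{document}
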